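\documentclass[11pt]{scrartcl}

\usepackage[hidelinks]{hyperref}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{On the Minimum Number of EF1 Allocations\\under Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An allocation of indivisible items that is \emph{envy-free up to one item (EF1)} always exists, and for two agents the minimum number of such allocations is known exactly.
We study this minimum for $n$ agents with additive valuations over $m\geq n$ items.
When the valuations are identical, we determine it for every $n$ and $m$: it equals $n!\cdot f(n,m)$, where $f(n,m)$ is an explicit product of binomial coefficients.
When the valuations may differ, we show that for fixed $n$ and growing $m$, the minimum number of partitions whose bundles can be assigned in an EF1 manner is $(1+o(1))f(n,m)$.
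In the same regime, the minimum number of EF1 allocations lies between $(1-o(1))f(n,m)$ and $2^{O(n)}f(n,m)$.
Thus, unlike with two agents, disagreement among the agents can make the worst case much worse.
\end{abstract}

\section{Introduction}

Whoever divides an estate among heirs or equipment among departments usually has more to think about than fairness alone.
It is therefore useful to know how much choice a fairness requirement leaves.
For indivisible items, the most common requirement is \emph{envy-freeness up to one item (EF1)}: an agent may prefer another agent's bundle to her own only if the preference disappears once some item is taken out of that bundle.
This requirement can be met for any number of agents with monotonic valuations \citep{LiptonMaMo04}.
We ask in how many ways it can be met in the worst case.

The following results are the closest to this question. Throughout, $n$ is the number of agents and $m$ the number of items.
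\begin{itemize}
\item \citet{Suksompong20} solved the case of two agents with monotonic valuations. The minimum number of EF1 allocations is $\binom{m}{m/2}$ for even $m$ and $2\binom{m-1}{(m-1)/2}$ for odd $m$. It is attained by identical additive valuations in which each item is worth $0$ or $1$.
\item \citet{NeohTe25} counted allocations satisfying the stronger notion of envy-freeness up to any item (EFX) for $n$ agents. They showed, among other results, that the minimum under identical valuations is $n!$ whenever $m\geq n$.
\item For two agents with a common additive valuation, the question is closely tied to the distribution of a sum with random signs. \citet{DzindzalietaJuSi12} obtained optimal tail bounds for such sums and related them to the intersection theorem of \citet{Katona64}. For sums of vectors, \citet{Beck83} gave a lower bound of the right order on the probability of landing near the origin.
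\end{itemize}

In this paper, we extend Suksompong's bound to any number of agents with additive valuations.
For identical valuations, we find the exact minimum for all $m\geq n$ (Theorem~\ref{thm:identical}).
It has the form $n!\cdot f(n,m)$, and it reduces to $m!/((m/n)!)^n$ when $n$ divides $m$.
Values $0$ and $1$ no longer capture the worst case: with three agents and five items they yield at least $54$ EF1 allocations, whereas the minimum is $48$.

For valuations that may differ, we fix $n$ and let $m$ grow.
We prove that at least $(1-o(1))f(n,m)$ partitions of the items can be turned into EF1 allocations, which is optimal including the leading constant (Theorem~\ref{thm:general}).
With identical valuations, each such partition gives $n!$ EF1 allocations.
We show that in general all but $2^{O(n)}$ of this factor can be lost, and that some of it can be lost for every $n\geq 3$ (Theorem~\ref{thm:few}).
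Our lower bounds use additivity, which the two-agent bound does not need. We leave open whether they hold for all monotonic valuations.

\section{The Bounds}

There are $n$ agents and a set $M$ of $m$ items.
For a vector $v\in\mathbb{R}^M$ and a \emph{bundle} $S\subseteq M$, write $v(S)=\sum_{g\in S}v(g)$.
We denote the Euclidean norm by $\|v\|$ and the maximum norm by $\|v\|_\infty$.
Agent $i$ has an \emph{additive valuation}, given by a nonnegative vector $u_i$.
An \emph{allocation} is an ordered partition $X=(X_1,\dots,X_n)$ of $M$ into possibly empty bundles, with $X_i$ going to agent $i$. It is
\begin{itemize}
\item \emph{EF1}, if for all $i,j$ with $X_j\neq\emptyset$, some $g\in X_j$ satisfies $u_i(X_i)\geq u_i(X_j\setminus\{g\})$;
\item \emph{assignable}, if some reordering of its bundles is EF1.
\end{itemize}
The second notion also applies to unordered partitions into $n$ bundles, which we simply call \emph{partitions}.
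A violation of EF1 consists of strict inequalities, so it survives a small increase in all values.
When proving lower bounds, we therefore assume that all values are positive.

For $m\geq n\geq 1$, let $s_1\geq\dots\geq s_n$ be the integers that sum to $m$ and differ by at most $1$, and let $m_j=s_j+\dots+s_n$. Define
\begin{equation}\label{eq:f}
f(n,m):=\prod_{j=1}^n\binom{m_j-1}{s_j-1}=m!\prod_{j=1}^n\frac{1}{(s_j-1)!\,m_j},
\end{equation}
and set $f(0,0)=1$.
Then $2f(2,m)$ is the two-agent minimum quoted in the introduction.
For fixed $n$, Stirling's formula gives
\begin{equation}\label{eq:beta}
n!\,f(n,m)\sim\frac{m!}{s_1!\cdots s_n!}\sim\beta_m n^m,
\qquad\text{where}\quad
\beta_m:=\frac{n^{n/2}}{(2\pi m)^{(n-1)/2}}.
\end{equation}

We begin with identical valuations.

\begin{theorem}\label{thm:identical}
Let $m\geq n\geq 2$. If the agents have identical additive valuations, then at least $n!\cdot f(n,m)$ allocations are EF1.
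For all such $n$ and $m$, some instance attains this number.
\end{theorem}

In the proof, we place the items from the least to the most valuable, and let identical \emph{coins} stand in for the items not yet placed.
The idea of an induction that equalizes weights and then applies Pascal's rule comes from the treatment of signed sums by \citet{DzindzalietaJuSi12}.

Let $u$ be the common valuation, and let $M=\{1,\dots,m\}$ with $u(1)\geq\dots\geq u(m)>0$.
A \emph{$t$-plan} distributes the items $t+1,\dots,m$ together with $t$ coins into $n$ nonempty bundles.
Write $B_j$ for the set of items and $k_j$ for the number of coins in bundle $j$.
The plan is \emph{valid at price} $x>0$ if none of its items is worth more than $x$, and it is EF1 when each coin is worth $x$.
Call bundle $j$ \emph{pure} if $B_j=\emptyset$.
In a valid plan, the numbers of coins in the pure bundles differ by at most $1$.
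If there are $b$ pure bundles holding $T$ coins in total, the \emph{weight} of the plan is
\[
t!\cdot\frac{f(b,T)}{T!}\cdot\prod_{j:\,B_j\neq\emptyset}\frac{1}{k_j!}.
\]

\begin{lemma}\label{lem:price}
Suppose that a $t$-plan of weight $W$ is valid at price $x$, and let $x'\geq x$.
By moving only coins, we can obtain a $t$-plan of weight at least $W$ that is valid at price $x'$.
\end{lemma}

\begin{proof}
Consider the finitely many plans of weight at least $W$ that can be obtained by moving coins.
Each is valid on a closed set of prices in $[x,x']$.
Let $y\in[x,x']$ be the largest price at which one of them is valid, and take a plan of maximum weight among those valid at $y$.
Suppose that $y<x'$.

Let $U_j$ be the value of bundle $j$, and $L_j$ its value after a most valuable element is removed.
For prices at least $x$, these are affine functions of the price with slopes $k_j$ and $\max\{k_j-1,0\}$, respectively.
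The plan is valid exactly when $L_j\leq U_i$ for all $i,j$.
Since the price cannot be raised, there are $i,j$ with $k_j\geq k_i+2$ such that $L_j=U_i=:\lambda$ at price $y$.
In particular, $u(B_i)=u(B_j)+(k_j-k_i-1)y>0$, so bundle $i$ is not pure.

Move one coin from bundle $j$ to bundle $i$; bundle $j$ remains nonempty.
Before the move, $L_\ell\leq\lambda\leq U_\ell$ for all $\ell$.
After the move, $U_j=L_i=\lambda$, so these inequalities still hold and the new plan is valid at $y$.

If bundle $j$ is not pure, the move multiplies the weight by $k_j/(k_i+1)>1$.
If it is pure, then $T>b$ and $k_j\leq\lceil T/b\rceil$.
In formula~\eqref{eq:f} for $f(b,T)$, replacing $T$ by $T-1$ lowers one size from $\lceil T/b\rceil$ to $\lceil T/b\rceil-1$, lowers $m_1$, and raises no $m_\ell$. Hence
\[
\frac{f(b,T-1)/(T-1)!}{f(b,T)/T!}>\lceil T/b\rceil-1\geq k_j-1\geq k_i+1,
\]
and the weight again increases strictly.
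Both cases contradict the choice of the plan, so $y=x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
We start with an instance attaining the bound.
Let $u(g)=1-2^{g-m-1}$ for $g=1,\dots,m$.
The subtracted terms sum to less than $1$, so a bundle with more items is always worth more.
Thus the bundle sizes in an EF1 allocation differ by at most $1$.
Given such sizes, EF1 only needs to be checked from a bundle $S$ towards a bundle $S'$ with $|S'|=|S|+1\geq 2$.
The best item to remove is $\min S'$, and comparing binary expansions shows that the condition holds if and only if $\max S<\max S'$.
So an allocation is EF1 exactly when its bundles, listed in decreasing order of their largest elements, have sizes $s_1,\dots,s_n$.
The $j$th bundle in this list consists of the largest of the $m_j$ remaining items and any $s_j-1$ others.
This gives $f(n,m)$ partitions and $n!\cdot f(n,m)$ allocations.

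For the lower bound, we prove the following claim by induction on $t$.
\begin{quote}
Suppose that a $t$-plan of weight $W$ is valid at some price, which is at most $u(t)$ if $t\geq1$.
Then at least $W$ assignable partitions of $M$ into nonempty bundles induce the same partition of $\{t+1,\dots,m\}$ as the plan.
\end{quote}
If $t=0$, then $W=1$ and the plan itself is such a partition.
Let $t\geq 1$.
By Lemma~\ref{lem:price}, we may assume that the price is $u(t)$.
Replacing a coin by item $t$ then changes no value, so it gives a $(t-1)$-plan that is valid at price $u(t)$.
The induction hypothesis applies to any such plan.

We may make the replacement in any bundle $j$ that is not pure and has $k_j\geq 1$, and the new weight is $Wk_j/t$.
If $b\geq 1$, we may also make it in one fixed pure bundle with $s=\lceil T/b\rceil$ coins.
Since $f(b,T)=\binom{T-1}{s-1}f(b-1,T-s)$, the new weight is then $WT/t$.
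These plans induce distinct partitions of $\{t,\dots,m\}$ and their weights sum to $W$, which proves the claim.

Finally, spread $m$ coins over the bundles as evenly as possible.
This $m$-plan is valid at price $u(m)$ and has weight $f(n,m)$.
As the valuations are identical, all $n!$ orderings of each partition provided by the claim are EF1.
\end{proof}

We turn to agents whose valuations may differ.
Asymptotically, they have no fewer assignable partitions in the worst case.

\begin{theorem}\label{thm:general}
Fix $n\geq 2$. Over all instances with additive valuations, the minimum number of assignable partitions is $(1+o(1))f(n,m)$ as $m\to\infty$.
In particular, every such instance has at least $(1-o(1))f(n,m)$ EF1 allocations.
\end{theorem}

Our main tool is the envy cycle elimination algorithm of \citet{LiptonMaMo04}.
Starting from an allocation of some of the items, it repeatedly passes bundles along cycles of envy until some bundle is unenvied, and then adds the next item to that bundle.
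We let bundles keep their indices when they change hands, and we break ties by a fixed rule that does not look at the items still to come.
No agent's value ever decreases.
Hence, if $g$ is the last item added to a bundle, nobody envies that bundle at the end once $g$ is removed.
It also follows that an EF1 allocation of a subset of $M$ extends to an assignable allocation of $M$.

We run the algorithm on a random input.
Let $H\subseteq M$, and let $z\in\mathbb{R}^M$ be nonnegative and zero on $H$.
Put $\rho(g)=1$ for $g\in H$, and $\rho(g)=z(g)/(1+z(g))$ otherwise.
Each item $g$ independently joins a \emph{reserve} $R$ with probability $\rho(g)$.
The other items are allocated independently and uniformly, forming $(B_1,\dots,B_n)$.
The algorithm then adds $R\setminus H$ in a uniformly random order, followed by $H$ in a fixed order.
Let $A=(A_1,\dots,A_n)$ be the resulting list of bundles.

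For $S\subseteq M$, let $h_k(S)$ be the sum of $z(g_1)\cdots z(g_k)$ over all sequences of $k$ distinct items of $S$, with $h_0(S)=1$.
The \emph{discrepancy} of a vector $v$ on an allocation $X$ is $\max_j|v(X_j)-v(M)/n|$.
Part (c) of the next lemma is a weighted form of the permutation count of \citet{Lubell66}.

\begin{lemma}\label{lem:process}
The random allocation $A$ has the following properties.
\begin{enumerate}
\item[(a)] The expected discrepancy of any $v\in\mathbb{R}^M$ on $A$ is at most $n(1+\|\rho\|)\|v\|$.
\item[(b)] $A$ is assignable whenever, for each agent $i$, there is a $\theta_i>0$ such that
\[
\sum_{g\in R}\min\{u_i(g),\theta_i\}>n\Big(\theta_i+\max_{j,\ell}|u_i(B_j)-u_i(B_\ell)|\Big).
\]
\item[(c)] For every allocation $X$ and every integer $t\geq 0$,
\[
\Pr[A=X,\ |R\setminus H|=t]\leq\frac{n^{|H|-m}}{\prod_g(1+z(g))}\cdot\frac{n^t}{t!}\sum_{k_1+\dots+k_n=t}\ \prod_{j=1}^n h_{k_j}(X_j).
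\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $v(A_j)-v(M)/n=\sum_g v(g)(\mathbf{1}[g\in A_j]-1/n)$.
The items outside $R$ contribute a sum of independent mean-zero variables with total variance at most $\|v\|^2$.
The expected absolute contribution of the items in $R$ is at most $\sum_g\rho(g)|v(g)|\leq\|\rho\|\|v\|$.
Now sum over $j$.

(b) Fix an agent $i$.
Some bundle $\ell$ receives at least a $1/n$ share of the sum on the left.
If $g$ is the last item added to it, then $u_i(A_\ell\setminus\{g\})>u_i(B_j)$ for all $j$.
Agent $i$ values her final bundle at least as much as $A_\ell\setminus\{g\}$, so her final bundle contains a reserved item.
As this holds for every agent, the algorithm adds an item to every bundle, and its final assignment is EF1.

(c) For each $j$, record the sequence of items of $R\setminus H$ that enter bundle $j$.
On the event $A=X$, these $n$ sequences determine $R$ and $B_1,\dots,B_n$.
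They also determine the order of $R\setminus H$, because at each step the receiving bundle is determined by the past.
The probability of this particular reserve is $\prod_{g\in R\setminus H}z(g)/\prod_g(1+z(g))$.
Given the reserve, the initial allocation has probability $n^{|H|+t-m}$ and the order has probability $1/t!$.
Summing over the possible sequences gives the bound.
\end{proof}

We use this lemma twice.
The first application loses a constant factor, but it controls the discrepancy of additional vectors.
This will let us treat groups of agents separately.

\begin{lemma}\label{lem:crude}
For all $n,d\geq 1$, there are constants $c,C>0$ with the following property.
For any $n$ positive additive valuations on $m\geq 0$ items and any $v_1,\dots,v_d\in\mathbb{R}^M$, with probability at least $c(m+1)^{-(n-1)/2}$, a uniformly random allocation is EF1 and each $v_\ell$ has discrepancy at most $C\|v_\ell\|$ on it.
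\end{lemma}

\begin{proof}
Let $K$ be a large constant depending on $n$.
If $m\leq K^2$, all discrepancies are at most $K\|v_\ell\|$, and the existence of one EF1 allocation suffices.
Otherwise, by continuity, we can choose $\theta_i>0$ so that the vector $w_i(g)=\min\{1,u_i(g)/\theta_i\}$ has norm $K$.
Let $H=\{g:\max_i w_i(g)>1/2\}$, and choose $z$ so that $\rho(g)=\max_i w_i(g)$ for $g\notin H$.
Then $|H|\leq\|\rho\|^2\leq 4nK^2$ and $\|z\|\leq 2\|\rho\|$.

Since $\rho\geq w_i$, the variable $w_i(R)$ has mean at least $K^2$, while $w_i(B_j)-w_i(B_\ell)$ has mean $0$.
Both have variance at most $K^2$.
By Chebyshev's inequality, for large $K$, with probability at least $3/4$ we have
\[
w_i(R)\geq K^2/2\quad\text{and}\quad|w_i(B_j)-w_i(B_\ell)|\leq K^2/(4n)\qquad\text{for all }i,j,\ell.
\]
As $u_i=\theta_iw_i$ outside $H$, Lemma~\ref{lem:process}(b) then applies, provided that $K^2>4n$.
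Let $\mathcal{G}$ be the set of assignable allocations on which each $v\in\{v_1,\dots,v_d,z\}$ has discrepancy at most $C\|v\|$.
For large $C$, Lemma~\ref{lem:process}(a) and Markov's inequality give $\Pr[A\in\mathcal{G}]\geq 1/2$.

Put $Z=z(M)+nC\|z\|=O(\sqrt m)$.
For $X\in\mathcal{G}$, we have $h_k(X_j)\leq z(X_j)^k\leq(Z/n)^k$.
Moreover, $\prod_g(1+z(g))^{-1}\leq\exp(-z(M)+\|z\|^2/2)=O(e^{-Z})$.
By Lemma~\ref{lem:process}(c) and the standard bound on Poisson moments,
\[
\Pr[A=X]=O(n^{-m})\sum_{t\geq 0}e^{-Z}\frac{Z^t}{t!}(t+1)^{n-1}=O\big(n^{-m}(Z+1)^{n-1}\big).
\]
Hence $|\mathcal{G}|=\Omega(n^m m^{-(n-1)/2})$.
Since $\mathcal{G}$ is closed under reordering the bundles, at least a $1/n!$ fraction of its members are EF1.
\end{proof}

The second application gives the sharp constant when the items are small and the agents nearly agree.

\begin{lemma}\label{lem:sharp}
Fix $n\geq 2$, and consider a sequence of instances with $m\to\infty$ in which $\|u_i\|=1$, $\|u_i\|_\infty\to 0$, and $\|u_i-u_1\|\to 0$ for all $i$.
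Then the number of assignable allocations is at least $(1-o(1))\beta_mn^m$.
\end{lemma}

\begin{proof}
Fix a large constant $K$, and take $H=\emptyset$ and $z=Ku_1$, so that $\|\rho\|\leq K$.
The number $Z=z(M)$ satisfies $K/\|u_1\|_\infty\leq Z\leq K\sqrt m$, and in particular $Z\to\infty$.
The variable $u_i(R)$ has mean $K+o(1)$ and variance $o(1)$, while $u_i(B_j)-u_i(B_\ell)$ has mean $0$ and variance at most $1$.
By Lemma~\ref{lem:process}(b) with $\theta_i=\|u_i\|_\infty$, the allocation $A$ is assignable with probability at least $1-c_n/K^2-o(1)$, where $c_n$ depends only on $n$.

The variable $|R|$ has mean $Z-O(1)$ and variance at most $Z$.
The vectors $u_i-u_1$ and $(z(g)^2)_{g\in M}$ have norm $o(1)$.
By Lemma~\ref{lem:process}(a), there is thus a sequence $\eta\to 0$ such that, with probability $1-o(1)$, these vectors have discrepancy at most $\eta$ on $A$ and $|R|$ is within $\eta Z$ of $Z$.

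Fix an assignable allocation $X$ satisfying these discrepancy bounds, and an integer $t$ within $\eta Z$ of $Z$.
The estimates below are uniform in $X$ and $t$.
If agent $i$ receives $X_j$ in an EF1 reordering, then $u_i(X_j)\geq u_i(X_\ell)-o(1)$, and so $u_1(X_j)\geq u_1(X_\ell)-o(1)$, for all $\ell$.
Consequently, for every $j$,
\[
z(X_j)=Z/n+o(1)\qquad\text{and}\qquad\sum_{g\in X_j}z(g)^2=K^2/n+o(1).
\]

We have $h_k(X_j)=z(X_j)^kD(k)$, where $D(k)$ is the probability that $k$ independent samples from the distribution $q(g)=z(g)/z(X_j)$ on $X_j$ are distinct.
Its limit is a standard birthday estimate \citep{CamarriPi00}, which we derive for completeness.
Let $\sigma=K\sqrt n/Z\to 0$, so that $\|q\|\sim\sigma$ and $\|q\|_\infty=o(\sigma)$.
If the number of samples is Poisson with mean $y/\sigma$, for fixed $y>0$, they are distinct with probability
\[
\prod_{g\in X_j}\big(1+yq(g)/\sigma\big)e^{-yq(g)/\sigma}=e^{-y^2/2}+o(1).
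\]
The Poisson variable is concentrated around its mean and $D$ is nonincreasing, so $D(k)=e^{-\sigma^2k^2/2}+o(1)$ uniformly in $k$.
For $k\leq 2Z$, the product $\sigma k$ is bounded and $z(X_j)^k\sim(Z/n)^k$.
Therefore, whenever $k_1+\dots+k_n=t$,
\[
\prod_j h_{k_j}(X_j)\sim\Big(\frac Zn\Big)^t\exp\Big(-\frac{\sigma^2}{2}\sum_jk_j^2\Big)
\sim\Big(\frac Zn\Big)^te^{-K^2/2}\exp\Big(-\frac{\sigma^2}{2}\sum_j\Big(k_j-\frac tn\Big)^2\Big).
\]

The integer vectors with coordinate sum $t$ form a translate of an $(n-1)$-dimensional lattice of covolume $\sqrt n$.
Since $\sigma\to0$, comparison with the Gaussian integral shows that the last exponential sums to at most
\[
(1+o(1))\,n^{-1/2}(2\pi/\sigma^2)^{(n-1)/2}\leq(1+o(1))/\beta_m,
\]
where we used $\sigma^{-2}\leq m/n$.
Also, $\prod_g(1+z(g))^{-1}\sim e^{-Z+K^2/2}$.
Lemma~\ref{lem:process}(c) now yields
\[
\Pr[A=X,\ |R|=t]\leq\frac{1+o(1)}{\beta_mn^m}\cdot e^{-Z}\frac{Z^t}{t!}.
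\]
Summing over $t$ and $X$, we find at least $(1-c_n/K^2-o(1))\beta_mn^m$ assignable allocations.
The lemma follows because $K$ is arbitrary.
\end{proof}

It remains to show that instances not covered by Lemma~\ref{lem:sharp} have far more assignable allocations than we need.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The instance in Theorem~\ref{thm:identical} has exactly $f(n,m)$ assignable partitions.
For the lower bound, note that a partition has at most $n!$ orderings.
By \eqref{eq:beta}, it suffices to show that every sequence of instances with $m\to\infty$ has a subsequence with at least $(1-o(1))\beta_mn^m$ assignable allocations.
We pass to subsequences freely.

We first set aside a few items.
Call a sequence of sets $M'\subseteq M$ \emph{fine} if, for every agent, the restriction of her valuation to $M'$ has a ratio of maximum norm to Euclidean norm that tends to $0$.
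If $M$ is fine, let $M'=M$.
Otherwise, we may assume that for some agent $a$ and some constant $\delta>0$, her best item $g^*$ satisfies $u_a(g^*)\geq\delta\|u_a\|$.
Let $L=\lceil\sqrt{\ln m}\rceil$ and $\varepsilon=L^{-1/3}$.
Put $M_0=M$, and obtain $M_{\ell+1}$ by deleting each agent's best item in $M_\ell$, with ties broken consistently.
Call an agent \emph{coarse at $\ell$} if her best item in $M_\ell$ is worth more than $\varepsilon$ times the norm of her valuation on $M_\ell$.

If nobody is coarse at some $\ell\in\{1,\dots,L\}$, let $M'=M_\ell$, which is fine and does not contain $g^*$.
Otherwise, some agent is coarse at $L/n$ or more of these indices.
In that case, redefine $a$ to be this agent and $g^*$ to be her best item at the first such index, and let $M'=M_{L+1}$.
Each such index multiplies her squared norm by at most $1-\varepsilon^2$.
So the ratio of $u_a(g^*)$ to her norm on $M'$ is at least $\varepsilon\exp(\varepsilon^2L/(2n))$, which tends to infinity.

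From now on, norms and inner products are taken over $M'$.
Rescale the valuations so that $\|u_i\|=1$, and assume that each $\langle u_i,u_j\rangle$ converges to a limit $\gamma_{ij}$.
If $M'=M$ and all $\gamma_{ij}$ equal $1$, we are done by Lemma~\ref{lem:sharp}.
Otherwise, one of the following holds:
\begin{enumerate}
\item $M'$ is fine, and $\gamma_{ij}<1$ for some $i,j$;
\item $M'$ is fine, all $\gamma_{ij}$ equal $1$, and $u_a(g^*)\geq\delta$ for an item $g^*\notin M'$;
\item $u_a(g^*)\to\infty$ for an item $g^*\notin M'$.
\end{enumerate}
Let $X$ be a uniformly random allocation of $M'$.
We will show that $X$ is EF1 with probability $\Omega(m^{-(n-2)/2})$, where in Cases 2 and 3 we also give $g^*$ to agent $a$.
Each such allocation extends to an assignable allocation of $M$, and $|M\setminus M'|=O(\sqrt{\ln m})$.
We thus obtain at least $n^m m^{-(n-2)/2-o(1)}$ assignable allocations, which exceeds $\beta_mn^m$ for large $m$.

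We need two observations.
First, divide the agents into two or more nonempty groups, and call $X_G=\bigcup_{j\in G}X_j$ the \emph{pool} of group $G$.
Given the pools, the allocations inside the groups are independent and uniform.
Let $v_1,\dots,v_n$ be any vectors, and apply Lemma~\ref{lem:crude} to each group.
Conditionally on any choice of pools, with probability $\Omega(m^{-(n-2)/2})$, EF1 holds within every group and
\begin{equation}\label{eq:pool}
\Big|v_i(X_j)-\frac{v_i(X_G)}{|G|}\Big|\leq C\|v_i\|\qquad\text{for all $i$, all groups $G$, and all $j\in G$.}
\end{equation}
Here $C$ depends only on $n$.
So it is enough to find an event of probability $\Omega(1)$, depending only on the pools, on which these properties also imply EF1 across groups.

Second, we may look for this event under a biased distribution.
Suppose that each item $g$ independently goes to agent $j$ with probability $x_j(g)$, where $\sum_{j,g}(x_j(g)-1/n)^2=O(1)$.
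The density of this distribution with respect to the uniform one has second moment
\[
\prod_g\Big(1+n\sum_j\big(x_j(g)-1/n\big)^2\Big)=O(1).
\]
By the Cauchy--Schwarz inequality, an event of biased probability at least $1/2$ has uniform probability $\Omega(1)$.

\medskip\noindent\emph{Case 1.}
Put $i$ and $j$ in the same group if $\gamma_{ij}=1$, that is, if $\|u_i-u_j\|\to0$.
Let $\gamma<1$ be the largest $\gamma_{ij}$ across groups, and fix $K$ with $K(1-\gamma)>4n+2C$.
Use the bias $x_j=1/n+K(u_j-\bar u)$, where $\bar u$ is the average of the valuations.
Since $M'$ is fine, these are probabilities for large $m$.
Under this bias, $u_i(X_j)$ has variance at most $1$, and its mean is $K\langle u_i,u_j\rangle$ plus a term independent of $j$.
With probability at least $1/2$, all $n^2$ of these variables are within $2n$ of their means.
For large $m$, this implies
\[
\frac{u_i(X_G)}{|G|}-\frac{u_i(X_{G'})}{|G'|}>2C\qquad\text{whenever } i\in G\text{ and }G'\neq G.
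\]
Together with \eqref{eq:pool} for $v_i=u_i$, the displayed event rules out envy across groups.

\medskip\noindent\emph{Case 2.}
Let $a$ form one group and the remaining agents another, and let $v_i=u_i-u_a$, so that $\|v_i\|\to0$.
Put $s=u_a(M')/n-u_a(X_a)$.
Since $M'$ is fine, $s$ converges in distribution to a centered normal variable of variance $(n-1)/n^2$.
Combining this with Chebyshev's inequality, with probability $\Omega(1)$ we have $\delta/4\leq s\leq\delta/3$ and $v_i(X_a)=v_i(M')/n+o(1)$ for all $i$.
On this event, \eqref{eq:pool} gives $v_i(X_j)=v_i(M')/n+o(1)$ for all $i,j$.
Thus all agents agree, up to $o(1)$, on the difference in value between any two bundles.
Since the items in $M'$ are worth $o(1)$, EF1 within the second group forces the values $u_a(X_j)$, $j\neq a$, to be within $o(1)$ of each other.
It follows that for large $m$,
\[
u_i(X_j)-u_i(X_a)=\frac{ns}{n-1}+o(1)\in(0,\delta)\qquad\text{for all $i$ and all $j\neq a$.}
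\]
So nobody envies $X_a$, and agent $a$ envies nobody once she receives $g^*$.

\medskip\noindent\emph{Case 3.}
Use the same groups as in Case 2, and fix a large constant $K\geq 2nC$.
For $i\neq a$, choose $\theta_i>0$ so that $v_i(g)=\min\{1,u_i(g)/\theta_i\}$ has norm $K$, and let $v_a=u_a$.
Put $y(g)=\max_{i\neq a}v_i(g)$, so that $\|y\|^2\leq nK^2$.
Use the bias $x_a(g)=(1-y(g))/n$, and split the remaining probability equally among the other agents.
For $i\neq a$, the variable $v_i(X_a)$ has mean at most $(v_i(M')-K^2)/n$ and variance at most $K^2$.
The variable $u_a(X_a)$ has mean at least $u_a(M')/n-K$ and variance at most $1$.
So with probability at least $1/2$, the bundle $X_a$ contains no item with $y(g)=1$, and
\[
v_i(X_a)\leq\frac{v_i(M')}{n}-\frac{K^2}{2n}\quad(i\neq a),\qquad u_a(X_a)\geq\frac{u_a(M')}{n}-2K.
\]
On this event, \eqref{eq:pool} gives $v_i(X_i)\geq v_i(M')/n-CK\geq v_i(X_a)$ for $i\neq a$.
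Hence $u_i(X_i)\geq\theta_iv_i(X_i)\geq\theta_iv_i(X_a)=u_i(X_a)$, and nobody envies $X_a$.
By \eqref{eq:pool} again, $u_a(X_j)-u_a(X_a)\leq 4K+C$ for all $j$, which is less than $u_a(g^*)$ for large $m$.
So agent $a$ envies nobody once she receives $g^*$. This completes the last case.
\end{proof}

For two agents, identical valuations minimize the number of EF1 allocations.
Our last result shows that this fails for every larger number of agents.
It also shows that the bound on allocations in Theorem~\ref{thm:general} is tight up to a factor of $2^{O(n)}$.

\begin{theorem}\label{thm:few}
There is an absolute constant $C_0$ such that, for each fixed $n\geq 3$ and all sufficiently large $m$,
\begin{enumerate}
\item[(a)] some instance with additive valuations has at most $C_0^n\cdot f(n,m)$ EF1 allocations;
\item[(b)] some instance with additive valuations has at most $(n/2^{n-1}+o(1))\cdot n!\,f(n,m)$ EF1 allocations.
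\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, we bound the probability that a uniformly random allocation $X$ is EF1, and then use \eqref{eq:beta}.

(a) Fix a set $T$ of $\lfloor\sqrt m\rfloor$ items, and let $\varepsilon=\sqrt{n/|T|}$.
Agent $i$ has value $1+in\varepsilon$ for each item in $T$, and $1$ for every other item.
For large $m$, all values are at most $2$.
Let $\Delta_i=\varepsilon(|X_{i+1}\cap T|-|X_i\cap T|)$ for $1\leq i<n$.
EF1 between agents $i$ and $i+1$ requires
\[
-2-(i+1)n\Delta_i\leq|X_{i+1}|-|X_i|\leq 2-in\Delta_i.
\]
This interval contains at most $(5+n\Delta_i)_+$ integers, where $x_+=\max\{x,0\}$.
The $n-1$ differences determine all bundle sizes.
Given the allocation of $T$, any particular list of sizes has probability at most $(1+o(1))\beta_m$.
So $X$ is EF1 with probability at most $(1+o(1))\beta_m\,\E\prod_{i<n}(5+n\Delta_i)_+$.

By the central limit theorem, $(\Delta_i)_{i<n}$ converges in distribution to the consecutive differences of $n$ independent standard normal variables, and its moments of each order are bounded.
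The expectation therefore converges to
\[
I=n^{n-1}\,\E\prod_{i<n}(Y_{i+1}-Y_i)_+,
\]
where the $Y_i$ are independent normal variables with mean $5i/n$ and variance $1$.
Each $Y_i$ has density at most $ce^{-3|y|}$ for an absolute constant $c$.
For $y_1<\dots<y_n$, the AM--GM inequality gives
\[
\prod_{i<n}(y_{i+1}-y_i)\prod_{j\leq n}e^{-2|y_j|}\leq\prod_{i<n}\int_{y_i}^{y_{i+1}}e^{-|y|}\,dy\leq\Big(\frac{2}{n-1}\Big)^{n-1}.
\]
The integral of $\prod_je^{-|y_j|}$ over the region $y_1<\dots<y_n$ is $2^n/n!$.
Hence $I\leq 4^{n-1}(2c)^n/n!$, and we may take $C_0=8c$.

(b) Make fewer than $n$ items worthless to everyone, so that $nq+1$ items remain for some integer $q$.
The worthless items do not affect EF1, and we ignore them.
Among the others, choose disjoint sets $T_1,\dots,T_n$ of size $t=\lfloor\ln m\rfloor$.
Agent $i$ has value $1+1/(2t)$ for each item in $T_i$, and $1$ for each remaining item.
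In an EF1 allocation, one agent $j$ receives $q+1$ items and every other agent receives $q$. Moreover,
\[
|X_i\cap T_i|\geq|X_j\cap T_i|-1\qquad\text{for all } i\neq j.
\]
For each $j$, the required sizes occur with probability $(1+o(1))\beta_m$.
Given these sizes, the owners of the $nt=O(\ln m)$ items in $T_1\cup\dots\cup T_n$ are within total variation distance $o(1)$ of being independent and uniform.
For independent uniform owners, the $n-1$ displayed conditions are independent, and each has probability $1/2+o(1)$.
So $X$ is EF1 with probability at most $(n/2^{n-1}+o(1))\beta_m$.
\end{proof}

\end{document}
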